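# THE MULTIPLIER RULE FOR THE LINEAR GENERALIZED GRADIENT HOLDS WITH TWO EQUALITY CONSTRAINTS AND FAILS WITH THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treiman asked in 1995 whether the Lagrange multiplier rule for his linear generalized gradient extends to equality constraints. We give a negative answer by constructing a problem in $\mathbb R^{37}$ with a linear objective and three Lipschitz equality constraints. It follows that no subdifferential which lies in the limiting subdifferential, and reduces to the derivative at points of differentiability, has a Fritz John rule for all Lipschitz problems. In finite dimensions, the rule does hold with at most two Lipschitz equality constraints. In that case it also covers continuous vector objectives that are differentiable only at the solution.

**Keywords:** multiplier rule, equality constraint, linear generalized gradient, limiting subdifferential, vector problem

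## 1 Introduction

Constraints in optimization are often written as an inclusion $0\in F(x)$. The most common instance is $F(x)=(g(x),h(x))+\mathbb R^p_+\times\{0\}$, which gives the problem

$$\min f(x)\quad\text{s.t.}\quad g_j(x)\le0,\ j=1,\dots,p,\qquad h_i(x)=0,\ i=1,\dots,k. \tag{P}$$

Here $g_j,h_i:\mathbb R^n\to\mathbb R$ are locally Lipschitz, $f:\mathbb R^n\to\mathbb R^m$, and $\mathbb R^m$ is ordered by a closed convex cone $C$ that is not a subspace. Building on work of Clarke [1] and Dien [2], Tinh [3] obtained a multiplier rule for inclusion constraints in which $f$ is described by approximations in the sense of [4]. That rule needs a compactness and a closedness assumption on the approximations around the solution, and it uses convex generalized gradients for the constraints.

One would like a rule that uses only the first-order behavior of the data at the solution and takes no convex hulls. Each aim can be reached separately. Halkin's rule [5] requires only continuity near the solution and differentiability at it. Ioffe [6] proved a rule with Michel–Penot subdifferentials, and Ye [7, 8] treated mixtures of differentiable and Lipschitz data. Mordukhovich's rule [9] avoids convex hulls, but his limiting subdifferential $\partial$ can be large at a point of differentiability.

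Treiman's linear generalized gradient $\partial_l$ has both advantages, since for Lipschitz functions it lies in both the limiting and the Michel–Penot subdifferential. In [10] he proved a multiplier rule for inequality and set constraints, and asked whether equality constraints can be added. For a Lipschitz scalar objective, the question is whether every local solution $\bar x$ of (P) satisfies

$$0\in\lambda_0\partial_lf(\bar x)+\sum_{j=1}^p\lambda_j\partial_lg_j(\bar x)+\sum_{i=1}^k\partial_l(\mu_ih_i)(\bar x),\qquad \lambda_jg_j(\bar x)=0, \tag{1}$$

with $\lambda_0,\dots,\lambda_p\ge0$ and $\mu_1,\dots,\mu_k\in\mathbb R$ not all zero. His later paper [11] handles equalities either with the help of the limiting subdifferential or under a qualification condition. To our knowledge, the question itself has remained open.

We show that (1) can fail when $k=3$, $p=0$ and $f$ is linear, and that it always holds when $k\le2$. No other choice of subdifferential within both the limiting and the Michel–Penot ones gives a rule valid for all $k$.

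The closest earlier result is Bressan's example [12] of two closed sets that meet at a single point, although a Clarke tangent cone to one is strongly transversal to a Boltyanskii cone to the other. It shows that variational and topological arguments cannot be combined for arbitrary sets. We also use the idea that a set may lift every path without admitting a continuous selection. The additional difficulty in (1) is that each constraint is a single real Lipschitz function, and the subgradients of different constraints are chosen independently.

Section 2 contains the definitions and some auxiliary lemmas. In Section 3 we construct three Lipschitz functions whose subgradients near the origin are uniformly linearly independent, but whose common zeros can be removed by arbitrarily small perturbations. The consequences for optimality conditions are drawn in Section 4.

We write $\|\cdot\|$, $\|\cdot\|_1$ and $|\cdot|$ for the Euclidean, sum and maximum norms. The signs $\sigma,\tau\in\{+,-\}$ are identified with $\pm1$.

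## 2 Preliminaries

Let $\phi:\mathbb R^n\to\mathbb R$ be locally Lipschitz. A vector $v$ is a *Fréchet subgradient* of $\phi$ at $x$ if $\phi(x+y)\ge\phi(x)+\langle v,y\rangle-o(\|y\|)$. It is a *proximal subgradient* if the error can be taken to be $O(\|y\|^2)$. The limiting subdifferential $\partial\phi(x)$ consists of all limits of Fréchet, or equivalently proximal, subgradients at points tending to $x$.

We use the following facts about locally Lipschitz functions [9, 13].

- The set $\partial\phi(x)$ is nonempty and compact, and it contains $0$ at a local minimum. For convex $\phi$ it is the usual subdifferential.
- We have $\partial(\phi+\psi)(x)\subset\partial\phi(x)+\partial\psi(x)$.
- Subgradients of a restriction to a subspace are projections of subgradients.
- A subgradient of $\max_j\phi_j$ is a convex combination $\sum_j\lambda_jv_j$ with $v_j\in\partial\phi_j(x)$.

**Definition 2.1** [10] *A sequence $\{v_j\}$ is linear for $\phi$ at $\bar x$ if either every $v_j$ is a proximal subgradient at $\bar x$, or there are $a,b>0$ and points $x_j\to\bar x$, $x_j\ne\bar x$, such that*

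$$\phi(x_j+y)\ge\phi(x_j)+\langle v_j,y\rangle-\frac{a\|y\|^2}{\|x_j-\bar x\|}\quad\text{for }\|y\|\le b\|x_j-\bar x\|. \tag{2}$$

*The linear generalized gradient $\partial_l\phi(\bar x)$ is the closure of the set of limits of linear sequences.*

The next lemma contains the two properties of $\partial_l$ that we need.

**Lemma 2.1** *Let $\phi,\psi$ be Lipschitz near $0$, with $\phi(0)=\psi(0)=0$.*

*i) If $\phi(x)-\psi(x)=o(\|x\|)$, then $\partial_l\phi(0)\subset\partial\psi(0)$.*

*ii) If $t_j\downarrow0$ and $\phi(t_j\,\cdot)/t_j\to\bar\phi$ locally uniformly, then $\partial\bar\phi(z)\subset\partial_l\phi(0)$ for every $z$.*

*Proof.* i) A proximal subgradient of $\phi$ at $0$ is a Fréchet subgradient of $\psi$ at $0$. Now suppose that (2) holds and $v_j\to v$. Put $t_j=\|x_j\|$, and let $y_j$ minimize

$$\psi(x_j+y)-\langle v_j,y\rangle+2a\|y\|^2/t_j\quad\text{over }\|y\|\le bt_j.$$

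Comparison with $y=0$, together with (2), gives $a\|y_j\|^2/t_j=o(t_j)$. Hence $y_j=o(t_j)$, and $y_j$ is eventually an interior point. Then $v_j-4ay_j/t_j$ is a Fréchet subgradient of $\psi$ at $x_j+y_j$, so $v\in\partial\psi(0)$. This set is closed, and the claim follows.

ii) It suffices to consider a proximal subgradient $v$ of $\bar\phi$ at $z$. For some $a,b>0$, the function $\bar\phi(x)-\langle v,x\rangle+a\|x-z\|^2$ has its unique minimum over $\|x-z\|\le2b$ at $z$. Replacing $\bar\phi$ by $\phi(t_j\,\cdot)/t_j$, we obtain minimizers $z_j\to z$. Put $x_j=t_jz_j$ and $v_j=v-2a(z_j-z)$. For large $j$,

$$\phi(x_j+y)\ge\phi(x_j)+\langle v_j,y\rangle-a\|y\|^2/t_j\quad\text{for }\|y\|\le bt_j.$$

Since $\|x_j\|=O(t_j)$, a subsequence of $\{v_j\}$ is linear. ∎

From here to the end of Section 3, distances, lengths and Lipschitz constants refer to the maximum norm.

For $z\in\mathbb R^3$, let $d^+(z)$ be the median of the three numbers $\operatorname{dist}(z_j,\mathbb Z)$. Set

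$$d^-:=\tfrac12-d^+,\qquad\Gamma^\sigma:=\{z:d^\sigma(z)=0\}.$$

The functions $d^\sigma$ are 1-Lipschitz. The set $\Gamma^+$ is the union of the edges of the integer lattice, and $\Gamma^-=\Gamma^++(\frac12,\frac12,\frac12)$.

**Lemma 2.2** *i) From any $z$ there is a 1-Lipschitz path along which $d^\sigma$ moves at unit rate to any prescribed value in $[0,\frac12]$.*

*ii) Any $z,z'\in\Gamma^\sigma$ are joined in $\Gamma^\sigma$ by a path of length at most $5|z-z'|$.*

*iii) Let $S$ be an integer and let $\gamma:[0,S]\to\mathbb R^3$ be 1-Lipschitz with $\gamma(0)\in\Gamma^\sigma$. There is a 10-Lipschitz path $\tilde\gamma:[0,S]\to\Gamma^\sigma$ with $\tilde\gamma(0)=\gamma(0)$ and $|\tilde\gamma-\gamma|\le12$.*

*Proof.* i) Increase, or decrease, all three numbers $\operatorname{dist}(z_j,\mathbb Z)$ at unit rate, stopping each when it reaches $\frac12$, or $0$.

ii) If the points lie on edges that meet, length $2|z-z'|$ suffices. Otherwise $|z-z'|\ge1$, and a shortest lattice path through the nearest vertices has length at most $3|z-z'|+2$.

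iii) Choose $z_j\in\Gamma^\sigma$ within $\frac12$ of $\gamma(j)$, with $z_0=\gamma(0)$. Then $|z_{j+1}-z_j|\le2$. Join consecutive points by ii). ∎

We next construct a function $B(t,y)$ that can be increased by moving $t$, although the set $\{B\ge-1\}$ is essentially one-dimensional. The shifted grids in the proof are a classical device of dimension theory; see [14].

**Lemma 2.3** *There is a constant $\Lambda\ge17$ such that, for each $\delta\in(0,1]$, some function $B:\mathbb R^3\times\mathbb R^{33}\to\mathbb R$ has the following properties.*

*i) $B(t,y)$ is $\Lambda$-Lipschitz in $t$ and $\delta$-Lipschitz in $y$, and $B(0,0)<0$.*

*ii) For each $(t,y)$ there is $t'$ with $|t'-t|\le1$ and $B(t',y)\ge1$.*

*iii) If $B(t,y)\le2$, then for all small $r>0$ there is $t'$ with $|t'-t|\le r$ and $B(t',y)\ge B(t,y)+r$.*

*iv) The set $\{B\ge-1\}$ is covered by two families of sets of diameter at most $10^3/\delta$, such that distinct members of the same family are at distance at least $1/\Lambda$.*

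*Proof.* For each *color* $v\in\{0,\dots,33\}$, let $H_v$ be the set of $y$ having at least one coordinate in $(26/\delta)(v+34\mathbb Z)$. Put

$$b_v(y):=\min\{3,\ \delta\operatorname{dist}(y,H_v)-10\}.$$

Each coordinate of $y$ is at distance less than $13/\delta$ from at most one point of $(26/\delta)\mathbb Z$. There are 33 coordinates and 34 colors, so $\max_vb_v(y)=3$ for every $y$. The set $\{b_v\ge-9\}$ is a union of cubes of side less than $10^3/\delta$, at mutual distance at least $2$. Call these cubes the $v$-bricks.

Choose 34 points in $[\frac14,\frac34]^3$, one of each color, with no four coplanar. Join each pair by a segment, and let $G$ be the union of all integer translates of this graph. Suppose that $a\in G$ has affine parameter $\theta\in[0,1]$ on an edge running from color $v$ to color $v'$. Define

$$\beta(a,y):=\min\big\{(1-\theta)b_v+\theta b_{v'},\ \max\{b_v-\theta,\ b_{v'}-1+\theta\}\big\},$$

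where $b_v=b_v(y)$. This equals $b_v$ at a vertex of color $v$, so $\beta$ is well defined and continuous.

The minimum is given by its first entry when $|b_v-b_{v'}|\ge1$, and by its second otherwise. Thus from any interior point of an edge, $\beta$ increases with slope at least 1 in $\theta$ in one of the two directions. The same holds at a vertex with $b_v\le2$, along an edge to a color with $b_{v'}=3$.

The *star* of a vertex will mean the union of the first thirds of its edges. Choose $\Lambda\ge17$ so that distinct stars are at distance at least $16/\Lambda$, and likewise the middle thirds of distinct edges. This choice does not depend on $\delta$. Set

$$B(t,y):=\max_{a\in G}\,[\beta(a,y)-\Lambda|t-a|].$$

Properties i) and ii) follow, since $B(0,0)\le3-\Lambda/4$ and $\max_vb_v=3$. For iii), take a maximizer $a$. If $a\ne t$, move $t$ toward $a$. If $a=t$, move it along an edge as above; edges have length less than 1.

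For iv), let $B(t,y)\ge-1$ and let $a$ be a maximizer. Then $|t-a|\le4/\Lambda$ and $\beta(a,y)\ge-1$. If $a$ has parameter $\theta\le\frac23$ from an endpoint of color $v$, then $(1-\theta)b_v\ge-1-3\theta\ge-3$. Hence $y$ lies in a $v$-brick.

The first family consists of the products of the closed $4/\Lambda$-neighborhood of a star with a brick of its color. The second consists of the products of the closed $4/\Lambda$-neighborhood of a middle third with a brick of the smaller color of that edge. ∎

## 3 Approximation by maps without zeros

Fix the constants

$$\kappa:=\frac1{4\Lambda},\qquad\varepsilon:=\frac{\kappa}{10^6},\qquad\delta:=\frac{\varepsilon}{40},$$

an integer $q\ge10^4/(\kappa\delta)$, and $Q:=q^3$. In particular, $\kappa Q\ge10^4$. Take $B$ from Lemma 2.3 for this $\delta$.

We first construct one real function on $\mathbb R^{36}$. Its positive and negative regions will be unions of thin networks, one for each sign and each scale. Each network is directed toward the preceding network of the same sign, which prevents local extrema.

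Write

$$x=(u,w)\in\mathbb R^{12}\times\mathbb R^{24},\qquad u=(z^0,z^1,t^0,t^1)\in(\mathbb R^3)^4.$$

The superscripts of $z$ and $t$ are read modulo 2. Let $y^k\in\mathbb R^{33}$ be the coordinates of $x$ other than $t^k$. Given $\rho_0>0$, put

$$\rho_k:=\rho_0Q^{-k},\qquad B_k(x):=\rho_kB(t^k/\rho_k,y^k/\rho_k),$$

$$d_k^\sigma(u):=\rho_kd^\sigma(z^k/\rho_k),\qquad\Sigma_k^\sigma:=\{u:d_k^\sigma(u)=0\}.$$

We define functions $\psi_k^\sigma$ recursively, and write

$$T_k^\sigma:=\kappa\psi_k^\sigma-d_k^\sigma,\qquad R_k:=\min_{0\le j\le k,\ \sigma=\pm}(-T_j^\sigma),$$

with $R_k:=+\infty$ for $k<0$. The networks are the sets $\{T_k^\sigma>0\}$.

Start with $\psi_0^\sigma:=\min\{B_0,\rho_0\}$. For $k\ge1$, let

$$E_k^\sigma:=\min\{R_{k-2},\,-T_{k-1}^{-\sigma}\}.$$

This measures the clearance from all earlier networks except the preceding one of sign $\sigma$. Call a path $\gamma:[0,S]\to\Sigma_k^\sigma$, with $S\ge0$, *admissible* if it is 1-Lipschitz and $t^k$ is constant along it. Set

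$$J(\gamma,w):=\min\Big\{\min_{0\le s\le S}\big[E_k^\sigma(\gamma(s),w)-\varepsilon s\big],\ \ T_{k-1}^\sigma(\gamma(S),w)-\varepsilon S\Big\},$$

$$D_k^\sigma(u,w):=\sup_{\gamma\text{ admissible}}\big[J(\gamma,w)-17|u-\gamma(0)|\big],$$

$$\psi_k^\sigma:=\min\big\{B_k,\ \ D_k^\sigma-130\rho_k,\ \ \rho_k+D_k^\sigma/Q\big\}. \tag{3}$$

**Lemma 3.1** *i) We have $\psi_k^\sigma\le2\rho_k$. The function $\kappa\psi_k^\sigma$ is $\frac12$-Lipschitz in $u$ and $\delta$-Lipschitz in $w$. Consequently $T_k^\sigma$, $R_k$ and $E_k^\sigma$ are 2-Lipschitz in $x$ and $\delta$-Lipschitz in $w$.*

*ii) If $T_k^\sigma(x)\ge-\kappa\rho_k$, then at $x$*

$$d_k^\sigma\le3\kappa\rho_k,\qquad T_k^{-\sigma}<-\kappa\rho_k,\qquad B_k\ge-\rho_k,$$

*and, if $k\ge1$, also $E_k^\sigma\ge129\rho_k$.*

*iii) If $k\ge1$ and $u\in\Sigma_k^\sigma$, then $D_k^\sigma(u,w)=J(\gamma,w)$ for some admissible $\gamma$ starting at $u$.*

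*Proof.* i) We use induction, the case $k=0$ being clear. The function $D_k^\sigma$ is finite, is at most $2\kappa\rho_{k-1}$, and is 17-Lipschitz in $u$ and $\delta$-Lipschitz in $w$. So the last entry in (3) is at most $2\rho_k$. All three entries are $2\Lambda$-Lipschitz in $u$ and $\delta$-Lipschitz in $w$.

ii) The hypothesis gives $\psi_k^\sigma\ge-\rho_k$ and $d_k^\sigma\le3\kappa\rho_k$. The latter cannot hold for both signs, because $d_k^++d_k^-=\rho_k/2$. Since $J(\gamma,w)\le E_k^\sigma(\gamma(0),w)$ and $E_k^\sigma$ is 2-Lipschitz, we have $D_k^\sigma\le E_k^\sigma$. The other assertions now follow from the definition of $\psi_k^\sigma$.

iii) Let $\gamma$ be admissible and put $r=|u-\gamma(0)|$. Translate $\gamma$ in the variable $t^k$ so that this variable agrees with that of $u$. This lowers $J$ by at most $2r$. By Lemma 2.2 ii), we can then precede the path by an admissible one from $u$ of duration $5r$. This lowers $J$ by at most $(2+\varepsilon)5r\le15r$.

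Hence only paths starting at $u$ need be considered. Since $J\le2\kappa\rho_{k-1}-\varepsilon S$, the durations in a maximizing sequence are bounded. The Arzelà–Ascoli theorem gives a maximizer. ∎

**Lemma 3.2** *For $k\ge0$ and $x=(u,w)$, there is a 1-Lipschitz path $\gamma$ from $u$, changing only $z^0$ and $z^1$, such that*

$$R_k(\gamma(s),w)\ge\min\{R_k(x)+s/2,\ \kappa\rho_k/2\}\quad\text{for }0\le s\le\kappa\rho_k/4.$$

*Proof.* Consider the pairs $(j,\sigma)$ with $j\le k$ and $T_j^\sigma(x)\ge-\kappa\rho_k$. By Lemma 3.1 ii), each index occurs with at most one sign, and two such indices cannot differ by 2 or more. These pairs therefore involve different variables $z^j$.

Increase the corresponding functions $d_j^\sigma$ simultaneously at unit rate. This is possible by Lemma 2.2 i), since initially $d_j^\sigma\le3\kappa\rho_j$. Each corresponding $T_j^\sigma$ decreases by at least $s/2$. Every other $T_j^\sigma$ with $j\le k$ stays below $-\kappa\rho_k+2s\le-\kappa\rho_k/2$. ∎

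**Lemma 3.3** *Let $x=(u,w)$ with $u\in\Sigma_k^\sigma$. If $R_{k-1}(x)\ge160\rho_k$ and $B_k(x)\ge\rho_k$, then $T_k^\sigma(x)\ge\kappa\rho_k$.*

*Proof.* The case $k=0$ is immediate. Let $k\ge1$ and assume the result for $k-1$. Keep $w$ fixed and omit it. Write $\rho=\rho_{k-1}$ and $E=E_k^\sigma$.

We construct a 1-Lipschitz path $\gamma:[0,5000\rho]\to\mathbb R^{12}$ from $u$, with $t^k$ constant, such that

$$E(\gamma(s))\ge\min\{160\rho_k+s/2,\ \kappa\rho/8\},\qquad T_{k-1}^\sigma(\gamma(5000\rho))\ge\kappa\rho. \tag{4}$$

Note that

$$-T_{k-1}^{-\sigma}\ge\rho/2-2\kappa\rho\ge\kappa\rho/8\quad\text{on }\Sigma_{k-1}^\sigma. \tag{5}$$

*Step 1.* Follow the path of Lemma 3.2 with index $k-1$ for time $\kappa\rho/4$. Since $E\ge R_{k-1}$, the first inequality in (4) holds, and $E\ge\kappa\rho/8$ at the endpoint. The remaining steps preserve this last bound.

*Step 2.* If $R_{k-3}<125\rho$, follow the path of Lemma 3.2 with index $k-2$ until $R_{k-3}$ first equals $125\rho$. This takes time at most $250\rho$, because $R_{k-3}\ge R_{k-2}$. Along the way $R_{k-2}\ge\kappa\rho/8$. Also $E_{k-1}^{-\sigma}\le R_{k-3}<129\rho$, so Lemma 3.1 ii) gives $-T_{k-1}^{-\sigma}>\kappa\rho$.

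*Step 3.* This step lasts for time $50\rho$. Move $z^{k-1}$ so that $d_{k-1}^\sigma$ decreases at unit rate to zero, and then leave $z^{k-1}$ fixed. If $k\ge2$ and initially $T_{k-2}^\tau\ge-\kappa\rho_{k-2}$ for a sign $\tau$, necessarily unique, also move $z^{k-2}$ throughout the step so that $d_{k-2}^\tau$ increases at unit rate.

We check each part of $E$.

- The function $-T_{k-1}^{-\sigma}$ increases until we reach $\Sigma_{k-1}^\sigma$, and then (5) applies.
- For the sign $\tau$ just singled out, $-T_{k-2}^\tau$ increases at rate at least $\frac12$.
- Any other $-T_{k-2}^{\pm}$ stays above $\kappa\rho_{k-2}-100\rho\ge25\rho$.
- The function $R_{k-3}$ stays at least $125\rho-100\rho=25\rho$.

We therefore end on $\Sigma_{k-1}^\sigma$ with $R_{k-2}\ge25\rho$.

*Step 4.* If $k\ge2$, take the path of Lemma 3.2 with index $k-2$ and duration $400\rho$. Along it, $R_{k-2}\ge25\rho+s/2$. Use Lemma 2.2 iii) at scale $\rho$ to replace it by a path in $\Sigma_{k-1}^\sigma$, at a loss of at most $24\rho$ in $R_{k-2}$. Follow the new path in time $4000\rho$. Then (5) applies, $R_{k-2}\ge\rho$ throughout, and $R_{k-2}\ge201\rho$ at the end.

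*Step 5.* By Lemma 2.3 ii), move $t^{k-1}$ a distance at most $\rho$ to make $B_{k-1}\ge\rho$. We stay in $\Sigma_{k-1}^\sigma$, with $R_{k-2}\ge199\rho$. By the induction hypothesis, $T_{k-1}^\sigma\ge\kappa\rho$ at the endpoint. Waiting there until time $5000\rho$ gives (4).

Finally, apply Lemma 2.2 iii) at scale $\rho_k$ to the component $z^k$ of $\gamma$, and slow the resulting path by a factor of 10. This gives an admissible path $\tilde\gamma$ from $u$ of duration $5\cdot10^4\rho$. Since $\varepsilon\le1/20$ and $5\cdot10^4\varepsilon=\kappa/20$,

$$J(\tilde\gamma,w)\ge\min\{160\rho_k,\ \kappa\rho/8-\kappa\rho/20\}-24\rho_k=136\rho_k.$$

Hence $D_k^\sigma(x)\ge136\rho_k$, and (3) gives $\psi_k^\sigma(x)\ge\rho_k$. ∎

Define

$$P^\sigma:=\max\{0,\ \sup_kT_k^\sigma\},\qquad\phi:=P^+-P^-. \tag{6}$$

This function is 4-Lipschitz. It vanishes at $0$, since $B_k(0)<0$ for all $k$. By Lemma 3.1 ii), $P^+P^-=0$.

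**Proposition 3.1** *Let $c:=\kappa\delta/Q$. At every point $x$ of the neighborhood $\{B_0<0\}$ of the origin, each $\xi=(\xi^u,\xi^w)\in\partial\phi(x)\cup\partial(-\phi)(x)$ satisfies*

$$\|\xi^u\|_1\ge\|\xi^w\|_1+c. \tag{7}$$

*Proof.* Fix $x=(u,w)$ with $B_0(x)<0$, and a sign $\tau$. We claim that there are arbitrarily small $r>0$ with the following property: whenever $|w'-w|\le r$, there is $u'$ with

$$|u'-u|\le r,\qquad\tau\big(\phi(u',w')-\phi(x)\big)\ge cr. \tag{8}$$

This claim implies the proposition. Indeed, let $\xi$ be a Fréchet subgradient of $-\tau\phi$ at $x$, and take $w'=w+r\operatorname{sign}\xi^w$. Then

$$-cr\ge-r\|\xi^u\|_1+r\|\xi^w\|_1-o(r).$$

This gives (7), which passes to limits. To prove the claim we distinguish three cases.

i) $\phi(x)=0$. Take any $k\ge1$ and $r=1000\rho_k$. Since $R_{k-1}(x)\ge0$, we have $R_{k-1}(u,w')\ge-\rho_k$. By Lemma 3.2, a move of $u$ of size at most $400\rho_k$ makes $R_{k-1}\ge199\rho_k$.

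Next move $z^k$ by at most $\rho_k/2$ to reach $\Sigma_k^\tau$, and then move $t^k$ by at most $\rho_k$ to make $B_k\ge\rho_k$. Lemma 3.3 applies at the resulting point, so $\tau\phi(u',w')\ge\kappa\rho_k\ge cr$.

ii) $\tau\phi(x)<0$. Since $T_j^\sigma\le2\kappa\rho_j\to0$, there is $k$ such that $\tau\phi=R_k$ near $x$. For small $r$, Lemma 3.2 gives an increase of at least $(\frac12-\delta)r$.

iii) $\tau\phi(x)>0$. Choose $k$ with $T_k^\tau(x)=\tau\phi(x)$. Then $k\ge1$, because $B_0(x)<0$. Near $x$ we have $\tau\phi\ge T_k^\tau$, so it suffices to increase $T_k^\tau$. If $d_k^\tau(u)>0$, decrease it by $r$; the gain is at least $(\frac12-\delta)r$.

Suppose now that $u\in\Sigma_k^\tau$. Write $D=D_k^\tau$, and take an optimal path $\gamma$ from Lemma 3.1 iii). By (3), $D(x)>T_k^\tau(x)$. If $\gamma$ had duration zero, we would get $T_{k-1}^\tau(x)\ge D(x)>\tau\phi(x)$, which is impossible. So for small $r$ we may delete the initial part of $\gamma$ of duration $r$, and obtain

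$$D(\gamma(r),w)\ge D(x)+\varepsilon r.$$

If $B_k(x)\le2\rho_k$, Lemma 2.3 iii) gives a change of $t^k$, of size at most $2\delta r$, that raises $B_k(x)$ by at least $2\delta r$. Let $u'$ be $\gamma(r)$ with this change. If $B_k(x)>2\rho_k$, let $u'=\gamma(r)$. In both cases $u'\in\Sigma_k^\tau$ and, for small $r$,

$$B_k(u',w')\ge\psi_k^\tau(x)+\delta r,\qquad D(u',w')\ge D(x)+(\varepsilon-34\delta-\delta)r\ge D(x)+\delta r.$$

By (3), $\psi_k^\tau$ has increased by at least $\delta r/Q$. This proves (8). ∎

We now take three copies of this function. Write $x=(x^1,x^2,x^3)\in(\mathbb R^{12})^3$. For $i=1,2,3$, let $\varphi_i$ be the function (6) with $u=x^i$, with $w$ the other two blocks, and with $\rho_0=q^{-i}$. Put $\varphi=(\varphi_1,\varphi_2,\varphi_3)$.

**Lemma 3.4** *Any three vectors $\xi_i\in\partial\varphi_i(0)\cup\partial(-\varphi_i)(0)$, $i=1,2,3$, are linearly independent.*

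*Proof.* Suppose that $\sum_i\mu_i\xi_i=0$. The $i$-th block gives $|\mu_i|\|\xi_i^i\|_1\le\sum_{j\ne i}|\mu_j|\|\xi_j^i\|_1$. Summing over $i$ and using (7), we get $c\sum_j|\mu_j|\le0$. ∎

Nevertheless, the zeros of $\varphi$ can all be removed. The proof applies, at successive scales, the classical principle that a map from a one-dimensional space into the plane has no stable values [15].

**Proposition 3.2** *There is a Lipschitz map $H:\mathbb R^{36}\times[0,1]\to\mathbb R^3$ such that $|H(x,\alpha)-\varphi(x)|\le2\alpha$ for all $(x,\alpha)$, and $H(x,\alpha)\ne0$ whenever $\alpha>0$.*

*Proof.* Give level $k$ of $\varphi_i$ the number $\nu=3k+i$. Its scale is $r_\nu:=q^{-\nu}$. Let $\varphi^\nu$ be obtained by keeping only the levels numbered at most $\nu$ in (6), with $\varphi^0=0$. These maps are 4-Lipschitz, and $|\varphi^\nu-\varphi|\le r_{\nu+1}$.

Consider maps from $\mathbb R^{36}$ to $[-1,1]^3$. Say that such a map $\omega$ *follows* $\varphi^\nu$ if $\omega_j=\operatorname{sign}\varphi_j^\nu$ wherever $\varphi_j^\nu\ne0$. Say that two such maps are *adjacent* if, at each point, they have a common coordinate in which both equal $1$ or both equal $-1$.

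Starting from $\omega^0\equiv(1,1,1)$, we construct a sequence

$$\omega^0,\ \eta^1,\ \omega^1,\ \eta^2,\ \omega^2,\ \dots$$

with these properties:

- consecutive maps are adjacent;
- $\eta^\nu$ follows $\varphi^{\nu-1}$, and $\omega^\nu$ follows $\varphi^\nu$;
- $\eta^\nu$ and $\omega^\nu$ are $4/(\kappa r_\nu)$-Lipschitz.

Suppose that $\omega=\omega^{\nu-1}$ is given, so that $|\omega|\equiv1$. Write $\nu=3k+i$ and $r=r_\nu$. Let $B_k$ and $T_k^\sigma$ be the functions belonging to $\varphi_i$.

By Lemma 2.3 iv), the set $N:=\{B_k\ge-r\}$ is covered by two families. Label them $\mathcal F_j$, using the two indices $j\ne i$. On each member, the oscillation of $\omega_j$ is at most $4\cdot10^3/(\kappa\delta q)<\frac12$.

For $j\ne i$, let $N_j^+$ be the union of $\{\omega_j=1\}$ and the members of $\mathcal F_j$ on which $\omega_j\ge0$ somewhere. Let $N_j^-$ be the union of $\{\omega_j=-1\}$ and the other members of $\mathcal F_j$. A point of $N_j^+$ and a point of $N_j^-$ either lie in distinct members of $\mathcal F_j$, or have values of $\omega_j$ differing by at least $\frac12$. In both cases their distance is at least $\kappa r/2$. Define

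$$\eta_i^\nu:=\omega_i,\qquad\eta_j^\nu(x):=\max\Big\{-1,\ 1-\frac{4\operatorname{dist}(x,N_j^+)}{\kappa r}\Big\}\quad(j\ne i),$$

where the distance to the empty set is $+\infty$. Then $\eta_j^\nu=\pm1$ on $N_j^\pm$. Thus $\eta^\nu$ retains every coordinate of $\omega$ that equals $\pm1$. In particular, it is adjacent to $\omega$ and follows $\varphi^{\nu-1}$. Moreover,

$$\max_{j\ne i}|\eta_j^\nu|=1\quad\text{on }N. \tag{9}$$

Let $a^\sigma$ be the truncation of $1+2T_k^\sigma/(\kappa r)$ to $[-1,1]$. Define

$$\omega_j^\nu:=\eta_j^\nu\quad(j\ne i),\qquad\omega_i^\nu:=\max\{a^+,\ \min\{\omega_i,-a^-\}\}.$$

If $a^\sigma(x)>-1$, Lemma 3.1 ii) shows that $x\in N$, that $a^{-\sigma}(x)=-1$, and that all earlier functions $T^{-\sigma}$ of $\varphi_i$ are negative at $x$. So the new coordinate has the required value on the new networks and is unchanged on the old ones. Hence $\omega^\nu$ follows $\varphi^\nu$.

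Outside $N$ we have $\omega^\nu=\eta^\nu$, and on $N$ we have (9). The two maps are therefore adjacent. The Lipschitz bounds are clear from the formulas, and the induction is complete.

Now set

$$H(\cdot,r_\nu):=\varphi^\nu+r_\nu\omega^\nu\quad(\nu\ge0),\qquad H(\cdot,2r_\nu):=\varphi^{\nu-1}+r_\nu\eta^\nu\quad(\nu\ge1).$$

Interpolate linearly in $\alpha$ between consecutive nodes, and put $H(\cdot,0):=\varphi$. For each $x$, the values at two consecutive nodes have the same strict sign in some coordinate. Hence $H(x,\alpha)\ne0$ for $\alpha>0$.

The bound $|H-\varphi|\le2\alpha$ holds at the nodes, and so everywhere. The maps $H(\cdot,\alpha)$ are $(4+4/\kappa)$-Lipschitz. Finally, consecutive nodes $\alpha'<\alpha''$ satisfy $\alpha''\ge2\alpha'$, so

$$|H(x,\alpha'')-H(x,\alpha')|\le2(\alpha'+\alpha'')\le6(\alpha''-\alpha').$$

Thus $H$ is Lipschitz. ∎

## 4 Optimality condition

We begin with the negative answer to Treiman's question.

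**Theorem 4.1** *There are Lipschitz functions $h_1,h_2,h_3:\mathbb R^{37}\to\mathbb R$ and a linear function $f$ such that the origin is the unique solution of*

$$\min f\quad\text{s.t.}\quad h_1=h_2=h_3=0,$$

*while the inclusion*

$$0\in\lambda_0\nabla f+\sum_{i=1}^3\partial_l(\mu_ih_i)(0)$$

*holds only for $\lambda_0=\mu_1=\mu_2=\mu_3=0$.*

*Proof.* For $(x_0,x)\in\mathbb R\times\mathbb R^{36}$, define

$$f(x_0,x):=x_0,\qquad h(x_0,x):=H\big(x,\ \min\{1,x_0^2+\|x\|^2\}\big).$$

By Proposition 3.2, $h$ is Lipschitz and vanishes only at the origin. Moreover,

$$|h(x_0,x)-\varphi(x)|\le2(x_0^2+\|x\|^2). \tag{10}$$

Lemma 2.1 i) therefore gives $\partial_l(\mu_ih_i)(0)\subset\{0\}\times\partial(\mu_i\varphi_i)(0)$. The $x_0$-component of the inclusion yields $\lambda_0=0$, and Lemma 3.4 yields $\mu_1=\mu_2=\mu_3=0$. ∎

The dimension 37 has not been optimized. The obstruction also does not depend on the particular definition of $\partial_l$.

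**Corollary 4.1** *Let $\partial^*$ assign to each Lipschitz function $\phi$ on $\mathbb R^{40}$ and each point $x$ a set $\partial^*\phi(x)\subset\partial\phi(x)$. Suppose that $\partial^*\phi(x)\subset\{\nabla\phi(x)\}$ whenever $\phi$ is Fréchet differentiable at $x$. Then rule (1), with $\partial^*$ in place of $\partial_l$, fails for a problem with a linear objective and six Lipschitz equality constraints.*

*Proof.* Introduce $y\in\mathbb R^3$ and minimize $x_0$ subject to

$$\varphi(x)-y=0,\qquad y+h(x_0,x)-\varphi(x)=0.$$

The origin is the only feasible point. By (10), the second constraint map is differentiable there, with derivative $(x_0,x,y)\mapsto y$. In the multiplier inclusion, the $x$-component and Lemma 3.4 force the multipliers of the first three constraints to vanish. The $y$- and $x_0$-components then force the others to vanish. ∎

In particular, this applies to every subdifferential contained in both the limiting and the Michel–Penot subdifferentials.

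We now show that three constraints are needed in Theorem 4.1. As in Halkin's argument [5], the last step is topological. We use the Poincaré–Miranda theorem [16]: a continuous map $[-1,1]^N\to\mathbb R^N$ has a zero if, for every $i$, its $i$-th component is negative on the face $s_i=-1$ and positive on the face $s_i=1$.

**Proposition 4.1** *Let $k\le2$. Let $g_0,\dots,g_p,h_1,\dots,h_k:\mathbb R^n\to\mathbb R$ be Lipschitz near $0$. Let $e:\mathbb R^n\to\mathbb R^N$ be continuous near $0$ and differentiable at $0$. Assume that all these maps vanish at $0$, and that*

$$0\in\sum_{j=0}^p\lambda_j\partial_lg_j(0)+\sum_{i=1}^k\partial_l(\mu_ih_i)(0)+De(0)^*\zeta,\qquad\lambda_j\ge0, \tag{11}$$

*holds only for $(\lambda,\mu,\zeta)=0$. Then there are $\alpha>0$ and points $x\ne0$ arbitrarily near $0$ with*

$$h(x)=0,\qquad e(x)=0,\qquad\max_jg_j(x)\le-\alpha\|x\|.$$

*Proof.* Choose $t_\nu\downarrow0$ so that $g_j(t_\nu\,\cdot)/t_\nu$ and $h_i(t_\nu\,\cdot)/t_\nu$ converge locally uniformly to $L$-Lipschitz functions $\bar g_j$ and $\bar h_i$. The hypothesis implies that $De(0)$ is surjective. Let $V$ be its kernel.

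Call $\Phi:V\to\mathbb R$ a *test function* if it is a maximum of translates of some of the functions $\bar g_j$ and $\pm\bar h_i$, with constants added. Each $\bar g_j$ and each $\bar h_i$ may occur at most once.

By Lemma 2.1 ii) and the calculus in Section 2, every subgradient of a test function is the projection onto $V$ of a combination of linear subgradients as in (11), with $\sum\lambda_j+\sum|\mu_i|=1$. By the hypothesis and compactness, all these projections have norm greater than some $c_0>0$. Thus $\Phi+c_0\|\cdot-v\|$ has no local minimum in $V$. Minimizing it over a ball gives

$$\min\{\Phi(v'):v'\in V,\ \|v'-v\|=r\}\le\Phi(v)-c_0r\quad\text{for all }v\in V,\ r>0. \tag{12}$$

Put $\Psi:=\max\{0,\ \bar g_j+1,\ |\bar h_i|\}$, the maximum being over all $j$ and $i$. Let $a$ minimize $\Psi+c_0\|\cdot\|$ on $V$. If $\Psi(a)>0$, then $\Psi$ agrees near $a$ with a test function, which is impossible. Hence $\bar h(a)=0$ and $\bar g_j(a)\le-1$. Choose a closed ball $O\subset V$ centered at $a$ on which all $\bar g_j<-\frac12$.

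We construct a continuous map $\theta:[-1,1]^k\to O$ such that

$$\sigma\bar h_i(\theta(s))>0\quad\text{when }s_i=\sigma. \tag{13}$$

For any small $\eta>0$, (12) provides points $a_i^\sigma\in V$ with $\|a_i^\sigma-a\|=\eta$ and $\sigma\bar h_i(a_i^\sigma)>0$. For $k=0$ take the point $a$, and for $k=1$ the segment from $a_1^-$ to $a_1^+$.

For $k=2$, fix signs $\sigma,\tau$ and consider

$$\Phi(v):=\max\{-\sigma\bar h_1(a_1^\sigma+v),\ -\tau\bar h_2(a_2^\tau+v)\}.$$

We have $\Phi(0)<0$. Iterating (12) with sufficiently small steps gives a polygonal path from $0$, of length $2L\eta/c_0$, on which $\Phi<0$. Its endpoint $v$ satisfies $\Phi(v)<-2L\eta$.

Put $a_{\sigma\tau}:=a_1^\sigma+v$. Then $a_1^\sigma$ is joined to $a_{\sigma\tau}$ within $\{\sigma\bar h_1>0\}$. Also $a_2^\tau$ is joined to $a_{\sigma\tau}$ within $\{\tau\bar h_2>0\}$: follow the translated path to $a_2^\tau+v$, and then a segment of length at most $2\eta$.

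For small $\eta$, all these paths lie in $O$. They define $\theta$ on the boundary of the square, with corners $a_{\sigma\tau}$ and side midpoints $a_i^\sigma$, and (13) holds. Extend $\theta$ to the square by convexity of $O$.

Let $A$ be a right inverse of $De(0)$. Set $\Theta(s,s'):=\theta(s)+\eta'As'$ on $[-1,1]^{k+N}$. For small $\eta'>0$, both (13) and the inequalities $\bar g_j<-\frac12$ persist for $\Theta$. The maps $(h,e)(t_\nu\Theta)/t_\nu$ converge uniformly to $(\bar h(\Theta),\eta's')$. For large $\nu$ they have a zero, by the Poincaré–Miranda theorem. The corresponding point $x=t_\nu\Theta(s,s')$ satisfies $g_j(x)\le-t_\nu/3$ and $\|x\|=O(t_\nu)$. ∎

Write $C':=\{z^*:\langle z^*,c\rangle\ge0\text{ for all }c\in C\}$. A feasible point $\bar x$ of (P) is *locally efficient* if no nearby feasible $x$ satisfies $f(\bar x)-f(x)\in C\setminus(-C)$.

**Theorem 4.2** *Let $k\le2$ and let $\bar x$ be a local efficient solution of (P).*

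*i) If $m=1$, $C=\mathbb R_+$ and $f$ is locally Lipschitz, then (1) holds.*

*ii) If $f$ is continuous near $\bar x$ and differentiable at $\bar x$, then there are $z^*\in C'$, $\lambda_j\ge0$ and $\mu_i\in\mathbb R$, not all zero, such that*

$$0\in Df(\bar x)^*z^*+\sum_{j=1}^p\lambda_j\partial_lg_j(\bar x)+\sum_{i=1}^k\partial_l(\mu_ih_i)(\bar x),\qquad\lambda_jg_j(\bar x)=0.$$

*Proof.* We may assume $\bar x=0$ and $f(0)=0$. Discard the inactive inequalities and give them zero multipliers.

i) Apply Proposition 4.1 with $g_0=f$ and no map $e$.

ii) Put $M=Df(0)$ and $Y=\operatorname{span}C$. Let $e$ be the projection of $f$ onto $Y^\perp$. Define

$$Z:=\operatorname{co}\{z\in C'\cap Y:\|z\|=1\},\qquad g_0(x):=\max_{z\in Z}\langle z,Mx\rangle.$$

The set $Z$ is compact, and it is nonempty because $C\ne Y$. It does not contain $0$, since its elements are positive at a relative interior point of $C$. Also $\partial_lg_0(0)\subset M^*Z$.

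Suppose that (11) has only the zero solution. Proposition 4.1 then gives feasible points $x$ arbitrarily near $0$ with $f(x)\in Y$ and $\langle z,f(x)\rangle<0$ for all $z\in Z$. For these points $-f(x)\in C\setminus(-C)$, contrary to efficiency.

Hence (11) has a nonzero solution, whose first term is $\lambda_0M^*z$ with $z\in Z$. Put $z^*:=\lambda_0z+\zeta\in C'$. Since $\zeta\in Y^\perp$, this vector vanishes only if $\lambda_0=0$ and $\zeta=0$. ∎

In the terminology of [3, 4], the differentiability assumption in ii) says that $f$ admits a single operator as an approximation at $\bar x$. No approximation is required at any other point. The last example shows that the bound $k\le2$ is sharp here too.

**Example 4.1** On $\mathbb R\times\mathbb R^{36}\times\mathbb R^3$, consider the objective

$$f(x_0,x,y):=\big(x_0,\ y+h(x_0,x)-\varphi(x)\big)\in\mathbb R^4,$$

with $h$ from Theorem 4.1. Take $C=\mathbb R_+\times\{0\}^3$ and impose the three constraints

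$$\varphi_i(x)-y_i=0,\qquad i=1,2,3.$$

On the feasible set, $f=(x_0,h(x_0,x))$, so the origin is efficient. By (10), $f$ is differentiable at the origin, with derivative $M(x_0,x,y)=(x_0,y)$. Suppose that

$$0\in M^*z^*+\sum_{i=1}^3\partial\big(\mu_i(\varphi_i-y_i)\big)(0).$$

The $x$-component and Lemma 3.4 give $\mu=0$. Since $M$ is surjective, $z^*=0$. Thus the conclusion of Theorem 4.2 ii) fails for $k=3$, even with the larger subdifferential $\partial$, a Lipschitz objective, and a feasible set that is the graph of a Lipschitz map.

## References

1. Clarke FH. A new approach to Lagrange multipliers. Mathematics of Operations Research. 1976;1(2):165-174.
2. Dien PH. On the regularity condition for the extremal problem under locally Lipschitz inclusion constraints. Applied Mathematics and Optimization. 1985;13(1):151-161.
3. Tinh PN. Optimality conditions for non-Lipschitz vector problems with inclusion constraints. Hue University Journal of Science: Natural Science. 2019;128(1D):5-15.
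4. Dhara A, Luc DT, Tinh PN. On second-order conditions for nonsmooth problems with constraints. Vietnam Journal of Mathematics. 2012;40(2&3).
5. Halkin H. Implicit functions and optimization problems without continuous differentiability of the data. SIAM Journal on Control. 1974;12(2):229-236.
6. Ioffe AD. A Lagrange multiplier rule with small convex-valued subdifferentials for nonsmooth problems of mathematical programming involving equality and nonfunctional constraints. Mathematical Programming. 1993;58:137-145.
7. Ye JJ. Multiplier rules under mixed assumptions of differentiability and Lipschitz continuity. SIAM Journal on Control and Optimization. 2001;39(5):1441-1460.
8. Ye JJ. Nondifferentiable multiplier rules for optimization and bilevel optimization problems. SIAM Journal on Optimization. 2004;15(1):252-274.
9. Mordukhovich BS. Variational Analysis and Generalized Differentiation, I and II. Berlin: Springer; 2006.
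10. Treiman JS. The linear nonconvex generalized gradient and Lagrange multipliers. SIAM Journal on Optimization. 1995;5(3):670-680.
11. Treiman JS. Lagrange multipliers for nonconvex generalized gradients with equality, inequality, and set constraints. SIAM Journal on Control and Optimization. 1999;37(5):1313-1329.
12. Bressan A. On the intersection of a Clarke cone with a Boltyanskii cone. SIAM Journal on Control and Optimization. 2007;45(6):2054-2064.
13. Rockafellar RT, Wets RJB. Variational Analysis. Berlin: Springer; 1998.
14. Ostrand PA. Dimension of metric spaces and Hilbert's problem 13. Bulletin of the American Mathematical Society. 1965;71:619-622.
15. Hurewicz W, Wallman H. Dimension Theory. Princeton: Princeton University Press; 1941.
16. Kulpa W. The Poincaré–Miranda theorem. American Mathematical Monthly. 1997;104(6):545-550.
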